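# Approximating Bounded-Memory Pareto Fronts in Multi-Objective MDPs with Few Extra Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure bounded-memory strategies for Markov decision processes (MDPs) with several expected reward objectives. Approximating their Pareto front is NP-hard for every memory bound $K$. We show that a few extra bits of memory make it tractable. Assume a fixed number of objectives, finite expected rewards, and $n$ states. Our randomized algorithm matches every pure $K$-memory strategy, up to an $\varepsilon$-fraction of the range of each objective, by a pure strategy with $O(K\varepsilon^{-7}\log^3 n)$ memory states. Its expected running time is polynomial in the input size, $K$, and $1/\varepsilon$. Unless NP = ZPP, no such algorithm gets by with $K\cdot(n/\varepsilon)^{o(1)}$ memory states, even for $K=1$ and two objectives. The main tool is a rounding theorem for walks that visit each vertex of a directed graph only a few times.

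## 1 Introduction

*Multi-objective MDPs.* A controller for a Markov decision process (MDP) rarely has a single purpose. It trades time against energy, or throughput against the risk of failure, and the best trade-offs form the *Pareto front*. If strategies may randomize and the number of objectives is fixed, linear programming approximates this front in polynomial time [4, 7].

*Simple strategies.* Delgrange, Katoen, Quatmann and Randour [5] proposed to admit only strategies that are convenient to deploy: pure ones with at most $K$ memory states. They proved achievability NP-complete for $K=1$ and approximated the $K$-memory Pareto front by mixed integer linear programming. Their hardness proof starts from subset sum, so it leaves room for efficient approximation.

*Problem statement.* A device that stores $\log K$ bits can usually store a few more. We ask how many extra bits are needed before the $K$-memory Pareto front can be approximated in polynomial time. The answer must be relative to $K$, since the number of states and the precision alone do not bound the required memory (Ex. 1).

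To see the difficulty, take a directed graph and let every move fall into a goal state with the same tiny probability. The probability of this goal then measures the length of the walk that a pure strategy follows before it stops. An algorithm that ignores memory may obtain the right length by circling a short cycle under the control of a large counter. A long simple path would do the same without memory, but long simple paths are hard to find, even approximately [3].

*Contributions.* We consider a fixed number of objectives with finite expected rewards. Precision is measured relative to the range of each objective, as in the implementation of [5].

- We match all pure $K$-memory strategies up to precision $\varepsilon$ with
$$7\log(1/\varepsilon)+3\log\log n+O(1)$$
extra bits, in expected time polynomial in the input size, $K$, and $1/\varepsilon$ (Theorem 5). There is no assumption on the horizon, the end components, or the smallest transition probability.
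- Every algorithm with such a running time needs $\Omega(\log(1/\varepsilon))$ extra bits in the worst case, unless NP = ZPP (Theorem 1). The hard instances have $\varepsilon\le 1/n$, and there the two bounds agree up to a constant factor. Without extra memory, even a constant precision depending only on $K$ is NP-hard (Theorem 3).
- In a directed graph with arbitrary signed weights, we find a walk that visits each vertex $O(\log^3 n)$ times and is at least as heavy as every simple path with the same endpoints (Theorem 4). This takes expected polynomial time and is the core of the algorithm.

*Related work.* Pure stationary strategies under several discounted objectives were shown NP-hard to find in [4, 8]. The closest positive result is McMahan's approximation scheme for pure strategies under one constraint [16]. Its strategies store a rounded value, and their memory is not compared with the memory that the instance needs. Main and Randour [15] relate the values of general and pure strategies. We know of no earlier polynomial-time algorithm for general MDPs whose memory is bounded relative to the best $K$-memory strategy.

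Several ingredients are borrowed. Keeping one solution per grid cell is standard for Pareto sets [18]. Rounding many small choices by the Shapley–Folkman lemma is a finite analogue of purification in atomless MDPs [9]. Cut sampling combined with Hoffman's theorem comes from work on the asymmetric traveling salesman problem [11]. Closed walks that visit *all* vertices a few times are constructed in [1], and splitting off is used for directed orienteering in [17]. Theorem 4 interleaves sampling with splitting off. This allows it to handle vertices that are visited only fractionally and to lose nothing in the objective.

## 2 Preliminaries

Logarithms are binary, $\|\cdot\|$ is the $\ell_1$-norm, and $\mathbf 1$ is the all-ones vector. Our randomized algorithms always return a correct result. Only their running time is random.

### 2.1 Markov Decision Processes and Strategies

An MDP $\mathcal M=\langle S,Act,\mathbf P,s_I\rangle$ has $n=|S|\ge2$ states, finitely many actions, rational transition probabilities $\mathbf P(s,\alpha,s')$, and an initial state $s_I$. A strategy maps finite paths to distributions over enabled actions. It is *pure* if it never randomizes.

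**Definition 1 (Bounded memory [5]).** A *pure $K$-memory strategy* is a Mealy machine with at most $K$ memory states, one of them initial. In the *configuration* $(s,m)$, consisting of an MDP state and a memory state, it plays $\alpha=\sigma_a(s,m)$ and changes its memory to $\sigma_u(m,s,\alpha)$. For $K=1$ it is *stationary*.

We call a machine *observant* if its update may also depend on the successor state. Machines are not observant unless we say so.

### 2.2 Objectives

A query consists of $\ell$ objectives $\mathbb E_{\sim_j}(\mathbf R_j\lozenge G_j)$. Here ${\sim_j}\in\{\le,\ge\}$, $G_j\subseteq S$, and $\mathbf R_j$ assigns non-negative rational rewards to transitions. Let $\mathrm{val}_j(\sigma)$ be the expected $\mathbf R_j$-reward that $\sigma$ collects up to the first visit to $G_j$, or forever if there is none. Total rewards and reachability probabilities $\mathbb P_{\sim}(\lozenge G)$ are special cases. A strategy *achieves* a point $\vec p$ if $\mathrm{val}_j(\sigma)\sim_j p_j$ for all $j$.

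**Restriction 1 (Finite rewards).** All expected rewards are finite, from every state and under every strategy.

The Pareto approximation of [5] works under the same assumption. We impose it throughout. Let $\delta_j=\max_\sigma\mathrm{val}_j(\sigma)-\min_\sigma\mathrm{val}_j(\sigma)$.

**Definition 2 (Cover).** A *$(K,\varepsilon)$-cover* is a finite set $\Pi$ of pure finite-memory strategies such that for every pure $K$-memory strategy $\sigma$ there is $\sigma'\in\Pi$ with
$$|\mathrm{val}_j(\sigma')-\mathrm{val}_j(\sigma)|\le\varepsilon\delta_j\quad\text{for all }j.$$
Its *overhead* is the largest number of memory states in $\Pi$, divided by $K$.

> **Pure Bounded-Memory Covering Problem**
>
> **Input:** MDP $\mathcal M$, query, memory bound $K$, precision $\varepsilon\in(0,1)$
>
> **Output:** A $(K,\varepsilon)$-cover of small overhead

A cover of overhead 1 solves the bounded-memory Pareto approximation problem of [5].

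*Example 1.* Let $K$ be even. At $s_I$, action $\alpha$ leads to the absorbing state $g_1$ with probability $1/K$ and otherwise stays. Action $\beta$ leads to the absorbing state $g_2$. We maximize both reachability probabilities. Playing $\alpha$ exactly $K/2$ times and then $\beta$ achieves $\langle\frac13,\frac13\rangle$ with at most $K$ memory states. A pure $K'$-memory strategy that ever plays $\beta$ plays $\alpha$ fewer than $K'$ times. Hence even $\langle\frac14,\frac14\rangle$ requires $K'>K/4$.

### 2.3 Convexity

For finite $X\subseteq\mathbb R^d$, duality gives
$$\mathrm{dist}(x,\mathrm{conv}X)=\max_{w\in[-1,1]^d}\ \min_{x'\in X}\ w\cdot(x-x').\tag{1}$$
We use the Shapley–Folkman lemma in the following form.

**Lemma 1 ([21]).** Let $X_1,\dots,X_k\subseteq\mathbb R^d$ be finite sets of diameter at most $\rho$. Every point of $\sum_i\mathrm{conv}X_i$ is within distance $d\rho$ of $\sum_iX_i$.

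## 3 Complexity Results

The MDPs of this section are acyclic apart from two absorbing states $g$ and $\bar g$. The query is $\langle\mathbb P_\ge(\lozenge g),\mathbb P_\ge(\lozenge\bar g)\rangle$. For $\vec p=\langle p,1-p\rangle$, achieving $\vec p-\varepsilon\mathbf 1$ means $|\Pr(\lozenge g)-p|\le\varepsilon$.

### 3.1 Forcing a Strategy to Remember

For integers $k\ge2$ and $m$ with $k\mid m$, put
$$B=8mk^2,\qquad a_t=B-2t,\qquad b_t=tB+t^2\qquad(t=1,\dots,k).$$
A *final state* has actions $1,\dots,k$. Action $j$ leads to $g$ with probability $b_j/b_k$ and to $\bar g$ otherwise.

Call an MDP *$(k,m)$-typed* if its paths to final states carry types in $\{1,\dots,k\}$ and the following holds under every pure strategy. There are exactly $m/k$ such paths of each type $t$, each of probability $a_t/Z$, where $Z=\frac mk\sum_ta_t$. A pure strategy is *faithful* if it plays action $t$ at the end of every path of type $t$. All faithful strategies reach $g$ with the same probability $p^*$.

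**Lemma 2.** A pure strategy that is not faithful satisfies $|\Pr(\lozenge g)-p^*|\ge1/(32m^2k^3)$.

*Proof.* In the spirit of Behrend's construction [2], we place a sum of squares in one digit. We have
$$a_t(b_j-b_t)=B^2(j-t)+B(j-t)^2-2t(j^2-t^2).$$
Sum this over the $m$ paths, where $t$ is the type and $j$ the action played. The result is $B^2A+BQ-E$, where $A$ is an integer, $Q=\sum(j-t)^2\in[1,mk^2]$, and $|E|\le4k^2Q\le BQ/2$. Thus $BQ-E\in[B/2,\,3B^2/16]$, and the sum has absolute value at least $B/2$. Dividing by $Zb_k\le mB\cdot2kB$ gives the claim. ∎

### 3.2 Lower Bounds on the Overhead

**Theorem 1.** Given an MDP as above, a point $\vec p$, and $\varepsilon\le1/n$ with $1/\varepsilon$ in unary, it is NP-hard to distinguish the following cases.

- (a) A pure stationary strategy achieves $\vec p$.
- (b) Every pure strategy achieving $\vec p-\varepsilon\mathbf 1$ has at least $\varepsilon^{-1/30}$ memory states.

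*Proof.* For graphs with $N$ vertices, it is NP-hard to distinguish clique number at least $N^{2/3}$ from clique number at most $N^{1/3}$ [22]. Assume $N>32$ and let $k=\lceil N^{2/3}\rceil$.

The initial state moves to a state $t\in\{1,\dots,k\}$ with probability proportional to $a_t$. This fixes the type. The actions at $t$ are the vertices $u$. Action $u$ leads uniformly to the $(k-1)N$ final states $(t,u;t',u')$, where $t'\ne t$ and $u'$ is any vertex. We identify $(t,u;t',u')$ with $(t',u';t,u)$ whenever $u$ and $u'$ are equal or non-adjacent.

This MDP is $(k,m)$-typed with $m\le N^3$. Let $\vec p=\langle p^*,1-p^*\rangle$ and $\varepsilon=N^{-10}$. By Lemma 2, only faithful pure strategies achieve $\vec p-\varepsilon\mathbf 1$.

If $u_1,\dots,u_k$ is a clique, play $u_t$ at $t$. No final state is then reached by two types, so a faithful stationary strategy exists.

Conversely, suppose a faithful $K$-memory strategy plays $u_t$ at $t$ and sets its memory to $m_t$. If $t\ne t'$ and $m_t=m_{t'}$, then $u_t$ and $u_{t'}$ are distinct and adjacent. Otherwise, both types would reach the same configuration. So there is a clique of size at least $k/K$. If the clique number is at most $N^{1/3}$, this gives $K\ge N^{1/3}=\varepsilon^{-1/30}$. ∎

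The members of a cover can be evaluated exactly in polynomial time, and $\delta_j\le1$ here. We obtain:

**Corollary 1.** Unless NP = ZPP, no algorithm with expected running time polynomial in the input size and $1/\varepsilon$ computes $(1,\varepsilon)$-covers of overhead $(n/\varepsilon)^{o(1)}$, even for two reachability objectives.

The proof above exploits that updates do not see the successor. A slightly weaker bound holds without this.

**Theorem 2.** For every $\gamma\in(0,1)$, Theorem 1 holds for observant machines with $2^{(\log1/\varepsilon)^{1-\gamma}}$ in place of $\varepsilon^{-1/30}$.

*Proof.* Consider constraint systems of size $N$, given by truth tables, in which every constraint has $D$ distinct variables. By [6], for some constant $D$ it is NP-hard to distinguish satisfiable systems from those in which at most a $2^{-(\log N)^{1-\gamma/2}}$ fraction of the constraints can be satisfied. Identify the alphabet with $\mathbb Z_k$.

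The initial state moves to $(t,C)$, for a type $t$ and a constraint $C$, with probability proportional to $a_t$. If $C$ has variables $v_1,\dots,v_D$, the actions at $(t,C)$ are its satisfying tuples $(x_1,\dots,x_D)$. We may assume there is at least one. Such an action leads uniformly to the final states $(v_i,\,x_i+t \bmod k)$. This MDP is $(k,m)$-typed with $k\le N$ and $m\le DN^2$. For large $N$, the choice $\varepsilon=N^{-10}$ again enforces faithfulness.

If all types follow one satisfying assignment, each final state is reached by at most one type. So a faithful stationary strategy exists.

Now take a faithful observant machine with $K$ memory states. Let $L_t(v)$ be the set of values that type $t$ uses for $v$. Each final state is reached by at most $K$ types, so $\sum_t|L_t(v)|\le kK$ for every $v$. Hence for some $t$, the average of $|L_t(v_i)|$ over all constraints and positions $i$ is at most $K$.

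Assign each variable an independent uniform value from $L_t(v)$, or any value if this set is empty. A constraint holds with probability at least $\prod_i|L_t(v_i)|^{-1}$. By the AM–GM and Jensen inequalities, the expected satisfied fraction is at least $K^{-D}$. For negative instances, this gives $\log K\ge(\log N)^{1-\gamma/2}/D$, which suffices for large $N$. ∎

With no overhead at all, even constant precision is hard.

**Theorem 3.** For every $K\ge1$ there is $\varepsilon_K>0$ such that it is NP-hard to distinguish whether some pure $K$-memory strategy achieves $\vec p$ or none achieves $\vec p-\varepsilon_K\mathbf 1$.

*Proof.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses [12]. Let $k=2K$, $\Delta=1/(32k^5)$, and $\rho=\Delta/4$.

Each variable forms a layer of two literal states. From either of them, the strategy can move to either state of the next layer. The last layer is final.

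With probability $1-\rho$, the initial state moves to a type state $t$, chosen proportionally to $a_t$. From there the strategy can enter either state of the first layer. This part is $(k,k)$-typed. With probability $\rho$, the initial state moves to a uniformly chosen clause, from which the strategy can enter any literal of that clause. Let $p=(1-\rho)p^*+\rho$.

Given a satisfying assignment, distribute the $2K$ types bijectively over the $2K$ configurations of each layer, with type $k$ at the true literal. Let every clause join type $k$ at a true literal. This yields $\Pr(\lozenge g)=p$.

Now take a negative instance. A strategy that is unfaithful on the typed part misses $p$ by at least $(1-\rho)\Delta-\rho\ge\Delta/2$. Under a faithful $K$-memory strategy, the types occupy distinct configurations in each layer, hence all of them. Declare the literals visited by type $k$ true. The path through a violated clause then joins a type other than $k$, and reaches $g$ with conditional probability at most $b_{k-1}/b_k\le1-1/k$. So $p$ is missed by at least $\rho/(10k)$. Take $\varepsilon_K=\Delta/(41k)$. ∎

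## 4 Walks with Bounded Congestion

We now work in a directed multigraph with vertex set $V$ and $n=|V|\ge2$. The *congestion* of a walk is the largest number of times it enters a vertex. Walks may be empty.

### 4.1 A Linear Programming Approach

**Theorem 4.** Let rational edge weights $c$, vertices $s,t$ with $t$ reachable from $s$, and $K\ge1$ be given. In expected time polynomial in the input size and $K$, one can find an $s$–$t$ walk of congestion $O(K\log^3n)$ that is at least as heavy as every $s$–$t$ walk of congestion at most $K$.

A multigraph is *Eulerian* if in-degree equals out-degree at every vertex. Write $\mathrm{in}(U)$ for the number of edges entering a vertex set $U$ from outside. We use three classical facts.

- **Splitting off** [10, 13]. Let $v$ be a vertex without loops in an Eulerian multigraph. For every edge $(u,v)$ there is an edge $(v,w)$ such that replacing both by $(u,w)$ preserves the edge-connectivity between all pairs of vertices other than $v$.
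- **Cut counting** [14]. An undirected graph on at most $N$ vertices with minimum cut at least $\Gamma>0$ has at most $N^{2j}$ cuts of size at most $j\Gamma$, for every integer $j\ge1$.
- **Hoffman's theorem** [20, Ch. 11]. Let $lo\le up$ be integer bounds on the edges. Suppose that for every $U$, the sum of $lo$ into $U$ is at most the sum of $up$ out of $U$. Then an integer circulation between the bounds exists and can be found in polynomial time.

Put
$$N=n+1,\qquad\eta=\frac1{112\lceil\log N\rceil},\qquad\Gamma=20\eta^{-2}\lceil\log N\rceil,\qquad Y=N^2\Gamma.$$
Then $\Gamma=O(\log^3n)$. Edge multiplicities are stored in binary.

**Lemma 3.** Let $H$ be Eulerian on at most $N$ vertices, with $\mathrm{in}_H(U)\ge\Gamma$ for all proper non-empty $U$. In polynomial time and with probability at least $1/2$, one can partition its edges into Eulerian multigraphs $H_1,H_2$ such that the loops at each vertex are divided as evenly as possible and
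$$\big|\mathrm{in}_{H_i}(U)-\tfrac12\mathrm{in}_H(U)\big|\le3\eta\min(\mathrm{in}_H(U),Y)\quad\text{for all }U\text{ and }i=1,2.$$

*Proof.* Let $h_p$ be the multiplicity of an ordered pair $p$ of distinct vertices. If $h_p\le\Gamma$, put $f_p=h_p$. Otherwise, let $f_p\in\{\Gamma,\Gamma+1\}$ have the parity of $h_p$. Draw $f_p$ independent uniform numbers from $[0,1]$ and set
$$lo_p=\tfrac{h_p-f_p}2+\#\{\text{draws}\le\tfrac12-\eta\},\qquad up_p=\tfrac{h_p-f_p}2+\#\{\text{draws}\le\tfrac12+\eta\}.$$
Then $0\le lo_p\le up_p\le h_p$, and the two expectations are $h_p/2\mp\eta f_p$.

Let $f(U)$ be the sum of $f_p$ over the pairs crossing the cut $U$ in either direction. We have
$$\Gamma\le f(U)\le2\min(\mathrm{in}_H(U),Y).$$
Call the cut *good* if each of the four sums of $lo$ and $up$, into and out of $U$, is within $\eta f(U)/2$ of its expectation. By Hoeffding's inequality, this fails with probability at most $8e^{-\eta^2f(U)/2}$. Group the cuts by $i=\lfloor f(U)/\Gamma\rfloor$. By cut counting, all cuts are good except with probability
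$$\sum_{i\ge1}8N^{2i+2}N^{-10i}<\tfrac12.$$

Suppose all cuts are good. Since $H$ is Eulerian, the expected sum of $up$ out of $U$ exceeds the expected sum of $lo$ into $U$ by $\eta f(U)$. So Hoffman's condition holds. Let $H_1$ take as many edges of each pair as the resulting circulation prescribes, and let $H_2$ take the rest. Both differ from $\mathrm{in}_H(U)/2$ by at most $\frac32\eta f(U)$ on the cut $U$. Finally, divide the loops. ∎

*Proof of Theorem 4.* **Relaxation.** Add a root $r$ and edges $(r,s)$, $(t,r)$ of weight 0. Maximize $c\cdot x$ over all circulations $x\ge0$ with $x(r,s)=1$ and
$$(K+1)\sum_{e\text{ enters }U}x_e\ \ge\sum_{e\text{ has head }v}x_e\qquad\text{for all }v\in U\subseteq V.\tag{2}$$
The right-hand side includes loops. Every $s$–$t$ walk of congestion at most $K$ gives a feasible solution. The case $U=V$ shows that the program is bounded. It can be solved in polynomial time by expressing (2) through one flow from $r$ to each $v$.

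Let $c^*$ be the optimum, and change the weight of $(t,r)$ to $-c^*$. Multiply an optimal solution by a common denominator $D$ and delete isolated vertices. This gives an Eulerian multigraph $H$ of total weight 0.

For $v\ne r$, let $d(v)$ be its in-degree in $H$, including loops. Let $\kappa(v)$ be the edge-connectivity from $r$ to $v$. Initially, $1\le\kappa(v)\le d(v)\le(K+1)\kappa(v)$. Each edge of $H$ will stand for a walk in the extended input graph and carry the weight of that walk.

**Rounding.** Repeat the following until only $r$ is left.

1. If some $v\ne r$ has $\kappa(v)<\Gamma$, *retire* it. Append all loops at $v$ to the walk of one non-loop edge entering $v$. Split off all edges at $v$, concatenating their walks, and delete $v$. This preserves the total weight and all other values of $d$ and $\kappa$.
2. Otherwise, all cuts have size at least $\Gamma$. Apply Lemma 3 and keep the heavier half.

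If Lemma 3 succeeds in step 2, the new values satisfy
$$\big|\kappa'(v)-\tfrac12\kappa(v)\big|\le3\eta\min(\kappa(v),Y),\qquad d'(v)\le\tfrac12d(v)+4\eta\min(d(v),Y).\tag{3}$$
The first bound uses that $z\mapsto z/2-3\eta\min(z,Y)$ is increasing. The second absorbs the rounding of loops, since $\eta\Gamma\ge1$. We test (3) by maximum flow computations and repeat the step upon failure.

**Congestion.** Fix $v$. In an execution of step 2, let $\gamma=\min(1,Y/\kappa(v))$. By (3), the ratio $d(v)/\kappa(v)$ grows by a factor of at most
$$\frac{1+8\eta\gamma}{1-6\eta\gamma}\le e^{16\eta\gamma}.$$
Moreover, $0<\kappa'(v)\le\frac58\kappa(v)$. Hence the executions with $\kappa(v)>Y$ contribute at most $8/3$ to the sum of all $\gamma$. There are at most $1+3\log N$ executions with $\Gamma\le\kappa(v)\le Y$. So the sum is at most $7\log N$, and $d(v)/\kappa(v)$ never exceeds $e(K+1)$.

When $v$ is retired, we therefore have $d(v)<3(K+1)\Gamma$. This is the number of times that the walks of all edges of $H$ together enter $v$. Later steps only concatenate or discard walks, so the number does not grow.

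**Result.** The total weight stays non-negative. The root keeps at least one edge, because step 1 preserves its degree and step 2 keeps connectivities positive. In the end, some loop at $r$ has non-negative weight. Its walk has no inner visit to $r$, so it yields an $s$–$t$ walk of weight at least $c^*$ and congestion below $3(K+1)\Gamma$.

Since $\kappa(v)\le D$, step 2 succeeds only $O(\log D)$ times. Each retirement handles $O(K\Gamma)$ edges, and admissible pairs are found by maximum flow. The expected running time is thus polynomial. ∎

### 4.2 Extension to Multiple Weights

Now each edge carries a vector $a(e)\in\mathbb Q_{\ge0}^d$, with $d$ fixed. For a walk $W$, let $a(W)$ be the sum over its edges. Call $\lambda(W)=\|a(W)\|$ its *length*. Length is additive.

**Lemma 4.** Let $K$ and $1/\theta$ be positive integers. In expected time polynomial in the input size, $K$, and $1/\theta$, one can compute a set $\mathcal W$ of walks of congestion $O(K\theta^{-2}\log^3n)$ with the following property. For every walk $W$ of congestion at most $K$, some $W'\in\mathcal W$ has the same endpoints and satisfies $\|a(W')-a(W)\|\le\theta\lambda(W)$.

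*Proof.* Walks of length 0 are matched by simple paths of length 0. For the others, we try all powers of two $\Lambda$ for which $\Lambda/2<\lambda(W)\le\Lambda$ is possible. There are polynomially many. Put $\xi=\theta/80$, $J=d/\xi^2$, and $\Delta=\Lambda/J$. Call a walk *short* if it has length at most $\Delta$ and congestion at most $K$.

**Short walks.** Let $u,v$ be joined by a short walk. Keep only the edges that lie on some $u$–$v$ walk of length at most $\Delta$. For each $w\in[-1,1]^d\cap\xi^2\mathbb Z^d$, apply Theorem 4 with weights $w\cdot a(e)-\xi\lambda(e)$. The resulting $u$–$v$ walk $Q$ satisfies
$$w\cdot a(Q)-\xi\lambda(Q)\ \ge\ w\cdot a(P)-\xi\Delta\ \ge\ -2\Delta$$
for every short $u$–$v$ walk $P$. If $\lambda(Q)\le6\Delta/\xi$, put $Q_w=Q$.

Otherwise, $w\cdot a(Q)\ge\xi\lambda(Q)/2$. Every edge has length at most $\Delta$, so $Q$ can be cut into pieces with lengths in $[6\Delta/\xi,13\Delta/\xi]$. By averaging, one piece $Q'$ has $w\cdot a(Q')\ge3\Delta$. Extend it to a $u$–$v$ walk $Q_w$ by two shortest paths. Each has length at most $\Delta$, so $w\cdot a(Q_w)\ge\Delta$.

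In both cases, $Q_w$ has congestion $O(K\log^3n)$, and
$$\lambda(Q_w)\le15\Delta/\xi,\qquad w\cdot a(Q_w)\ge w\cdot a(P)-\xi\Delta\quad\text{for all short $u$–$v$ walks }P.$$
Every direction in $[-1,1]^d$ is within $\xi^2/2$ of a grid direction in each coordinate. By (1), the distance from $a(P)$ to the convex hull of the vectors $a(Q_w)$ is at most $\xi\Delta+\frac{\xi^2}2\cdot\frac{16\Delta}\xi=9\xi\Delta$.

**General walks.** Write $W=P_1e_1P_2\cdots e_{j-1}P_j$, where each $P_i$ is short and each $P_ie_i$ is longer than $\Delta$. Then $j\le J$. By Lemma 1, the $P_i$ can be replaced by walks $Q_w$ with the same endpoints such that $a(W)$ changes by at most
$$9\xi\Delta J+30d\Delta/\xi=39\xi\Lambda.$$
The result is a concatenation of at most $2J$ *blocks*. A block is a walk $Q_w$ or a single edge, and has length at most $\Lambda$.

We build all such concatenations block by block. After each round, we keep one walk for each pair of endpoints and each cell of a grid with cell diameter $\xi\Lambda/(2J)$. There are polynomially many cells, and the additional error is at most $\xi\Lambda$. Let $\mathcal W$ contain all walks kept. The total error is at most $40\xi\Lambda\le\theta\lambda(W)$, and the congestion is $O(JK\log^3n)$. ∎

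## 5 Computing the Pareto Front

We first treat a normal form. Section 5.4 reduces the general case to it.

**Restriction 2 (Normal form).** All objectives are total rewards, given by vectors $\mathbf r(s,\alpha)\in\mathbb Q^\ell_{\ge0}$. Transition probabilities may sum to less than 1, in which case the run stops with the missing probability. For all $s$ and $\alpha$,
$$\|\mathbf r(s,\alpha)\|+\sum_{s'}\mathbf P(s,\alpha,s')\le1.$$

Let $v_s(\sigma)$ be the expected total reward vector from $s$, and let $v(\sigma)=v_{s_I}(\sigma)$. We may read $\mathbf r_j(s,\alpha)$ as the probability of moving to an absorbing state $g_j$. In particular, $\|v_s(\sigma)\|\le1$.

Fix $\theta\le1/2$ with $1/\theta$ an integer. For $w\in[-1,1]^\ell\cap\theta\mathbb Z^\ell$, let $\tau_w$ be a pure stationary strategy that maximizes $w\cdot v_s$ over all strategies, for all $s$ at once. Such a strategy exists and is computable in polynomial time, because $w\cdot v_s$ is the expected mean payoff when $g_j$ pays $w_j$ per step [19, Ch. 9]. Let $T$ be the set of these strategies.

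### 5.1 Plans

For $T_0\subseteq T$, the *step graph* has vertex set $S$. It has an edge $e=(s,\alpha,s',\tau)$ from $s$ to $s'$ whenever $\mathbf P(s,\alpha,s')>0$ and $\tau\in T_0$. The edge means: play $\alpha$, and switch to $\tau$ for good unless the successor is $s'$. Put
$$\lambda_e=1-\mathbf P(s,\alpha,s'),\qquad y_e=\mathbf r(s,\alpha)+\sum_{s''\ne s'}\mathbf P(s,\alpha,s'')\,v_{s''}(\tau).$$
Then $\|y_e\|\le\lambda_e$. We use the weight vectors $a(e)=(y_e,\lambda_e-\|y_e\|)$, so that $e$ has length $\lambda_e$.

For a walk $W=e_1\cdots e_k$, let $F_W=F_{e_1}\circ\dots\circ F_{e_k}$, where $F_e(x)=y_e+(1-\lambda_e)x$. Write $F_W(x)=y_W+q_Wx$. The probability of following any given prefix of $W$ is at least $1-\lambda(W)$. Therefore
$$\Big\|y_W-\sum_iy_{e_i}\Big\|\le\lambda(W)^2,\qquad|1-q_W-\lambda(W)|\le\lambda(W)^2.\tag{4}$$

**Definition 3 (Plan).** A *plan* $\pi$ over $T_0$ at state $s$, with value $v(\pi)$, has one of four forms.

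- A strategy $\tau\in T_0$, with value $v_s(\tau)$.
- A *branch*: play $\alpha$ and continue at each successor $s'$ with a plan $\pi_{s'}$. The value is $\mathbf r(s,\alpha)+\sum_{s'}\mathbf P(s,\alpha,s')v(\pi_{s'})$.
- A *chain*: follow a walk $W$ from $s$ in the step graph, then continue with a plan $\pi'$. The value is $F_W(v(\pi'))$.
- A *loop*: follow a closed walk $W$ at $s$ with $\lambda(W)>0$ again and again. The value is the fixed point of $F_W$.

A plan is a finite tree and describes a pure strategy. Its *size* is the number of its branches, chains, and loops.

**Lemma 5.** For every pure $K$-memory strategy $\sigma$, observant or not, there are a set $T_0\subseteq T$ with $|T_0|\le\ell+2$ and a plan $\pi$ over $T_0$ at $s_I$ such that

- $\pi$ has size at most $2\theta^{-3}$,
- all its walks have length at most $\theta$ and congestion at most $K/\theta$, and
- $\|v(\pi)-v(\sigma)\|\le(4\ell+1)\theta$.

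*Proof.* For each configuration $c$ of $\sigma$, fix a most likely successor configuration and call it the *main successor*. Let $1-\lambda(c)$ be its probability, with $\lambda(c)=1$ if there is no successor. A simple cycle of main successors is *slow* if its values of $\lambda$ sum to at most $\theta^2$.

**Unfolding.** We first build a plan whose strategies $\tau$ are left open. A recursive call receives a configuration $c_0$ and the probability $p$ of arriving at this place in the plan. The first call has the initial configuration and $p=1$.

If $p\le\theta$, leave an open leaf. Otherwise, follow main successors $c_0,c_1,\dots$ up to the first $k$ such that $c_k$ lies on a slow cycle or $\lambda(c_0)+\dots+\lambda(c_k)>\theta$. Such a $k$ exists because there are finitely many configurations.

The walk from $c_0$ to $c_k$ becomes a chain. Its length is at most $\theta$. Between two visits to the same configuration, it traverses a cycle of length greater than $\theta^2$. So it enters each configuration at most $1/\theta$ times, and each state at most $K/\theta$ times. The chain is continued as follows.

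- If $c_k$ lies on a slow cycle of length 0, then $\sigma$ collects nothing further. Continue with $\tau_{-\mathbf 1}$, which by optimality also has value 0 there.
- If $c_k$ lies on a slow cycle $C$ of positive length, continue with the loop whose walk consists of $1/\theta$ copies of $C$. It has length at most $\theta$ and congestion at most $K/\theta$.
- Otherwise, branch on the action of $c_k$ and recurse at all successors.

In the last case, each recursive call has probability at most $p\prod_{i\le k}(1-\lambda(c_i))\le pe^{-\theta}$. Calls with $p>\theta$ thus occur at no more than $1+\theta^{-1}\ln(1/\theta)\le\theta^{-2}$ depths. There are at most $1/\theta$ of them per depth. Each adds at most 2 to the size, which proves the size bound.

**Choosing the strategies.** A *slot* is an open leaf or an edge occurrence in one of the walks. Let $\mu_i(s)$ be the probability of leaving the plan through slot $i$ into state $s$. Then $\sum_i\|\mu_i\|\le1$.

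Every slot satisfies $\|\mu_i\|\le2\theta$. This is immediate for leaves and chains. For an edge $e$ in a loop $W=C^{1/\theta}$, (4) gives
$$\|\mu_i\|\le\frac{\lambda_e}{1-q_W}\le\frac{2\lambda(C)}{\lambda(W)}=2\theta.$$

Put $z_i(\tau)=\sum_s\mu_i(s)v_s(\tau)$ and $z(\tau)=\sum_iz_i(\tau)$. Let $b$ be the expected reward collected before a slot is used. Filling slot $i$ with $\tau_i$ gives the value $b+\sum_iz_i(\tau_i)$. Continuing with $\sigma$ at every slot gives $v(\sigma)=b+z$, where $\|z\|\le1$.

By optimality of $\tau_w$, we have $w\cdot z\le w\cdot z(\tau_w)$ for every grid direction $w$. By (1), $z$ is within distance $\theta$ of a convex combination $z'$ of the points $z(\tau)$, $\tau\in T$. By Carathéodory's theorem, $\ell+1$ strategies suffice for $z'$. Together with $\tau_{-\mathbf 1}$, they form $T_0$.

Now $z'\in\sum_i\mathrm{conv}\{z_i(\tau)\mid\tau\in T_0\}$, and each of these sets has diameter at most $4\theta$. Lemma 1 provides the $\tau_i$ with a further error of at most $4\ell\theta$. ∎

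### 5.2 Searching for Plans

Fix $T_0$. Apply Lemma 4 to the step graph with congestion bound $K/\theta$. This yields a set $\mathcal W$ of walks whose congestion is bounded by an integer $L=O(K\theta^{-3}\log^3n)$.

**Lemma 6.** The walks of the plan in Lemma 5 can be replaced by walks from $\mathcal W$ such that its value changes by at most $24\theta$.

*Proof.* Replace each walk $W$, of length $\lambda\le\theta$, by the walk $W'$ from Lemma 4. Then $|\lambda(W')-\lambda|\le\theta\lambda$, so loops keep a positive length. By (4), both $\|y_{W'}-y_W\|$ and $|q_{W'}-q_W|$ are at most $\theta\lambda+\lambda^2+4\lambda^2\le6\theta\lambda$. Also $\lambda\le2(1-q_W)$. For $\|x'\|\le1$, we get
$$\|F_{W'}(x')-F_W(x)\|\le24\theta(1-q_W)+q_W\|x'-x\|.$$
For a loop, inserting the two fixed points gives $\|x'-x\|\le24\theta$. For a chain, the inequality preserves an error bound of $24\theta$. A branch preserves it as well. The claim follows by induction on the plan. ∎

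**Lemma 7.** In polynomial time, one can compute a set of plans at $s_I$, of size at most $2\theta^{-3}$ and with walks from $\mathcal W$, such that every plan of this kind is matched in value up to distance $\theta$.

*Proof.* Use a grid with cell diameter $\zeta=\theta^4/(2n+2)$. For $k=0,\dots,2\theta^{-3}$ and each state $s$, we compute a table of plans at $s$ of size at most $k$. It will match all such plans up to $k(n+1)\zeta$. For $k=0$, the table is $T_0$.

For $k>0$, the candidates are the members of $T_0$, all loops from $\mathcal W$, all chains from $\mathcal W$ followed by an entry for $k-1$, and branches. For a branch, assign table entries to the successors one at a time, with total size at most $k-1$. After each successor, keep one partial assignment for each total size and each cell of the partial value. Finally, keep one candidate per cell.

The errors of subplans are weighted by probabilities that sum to at most 1. Thinning adds at most $(n+1)\zeta$, which proves the bound. All values lie in $[0,1]^\ell$, so there are polynomially many cells. Every stored plan has a description of polynomial size, so its value can be computed exactly. ∎

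### 5.3 From Plans to Mealy Machines

A machine cannot afford to store its position in a long walk. It stores a small color instead and recovers the position from the current state.

**Lemma 8.** Let $|T_0|\le\ell+2$. For each plan $\pi$ from Lemma 7, one can compute in expected polynomial time a pure strategy $\sigma'$ with $O(L\theta^{-4})$ memory states and $\|v(\sigma')-v(\pi)\|\le4\theta$.

*Proof.* Remove chains with empty walks. For each walk of $\pi$ and each state $s$ independently, color the edge occurrences entering $s$ by a uniformly random injection into $\{1,\dots,L/\theta\}$.

Besides an initial memory state, the machine has one memory state for each $\tau\in T_0$ and one for each branch. The latter records that the action of this branch has just been played, so the next MDP state determines the subplan.

When the machine plays an edge occurrence of a chain or loop, it stores three items: that chain or loop, the color of the occurrence, and its strategy $\tau$. At the next state $s$, it checks whether an occurrence of the same walk with the stored color enters $s$. If so, this occurrence is unique and the machine continues after it. If not, the machine switches to $\tau$. No update depends on the successor, and there are $O(\theta^{-3}\cdot L/\theta)$ memory states.

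As long as the run follows a walk, the position is recovered correctly. Suppose it leaves an occurrence towards a state $s$ other than its head. The machine errs only if the color of this occurrence is also used for an occurrence entering $s$. By independence, this has probability at most $\theta$ over the coloring.

Under $\pi$, a run leaves a walk in this way at most once. So the expected probability of an error is at most $\theta$, and the expected distance between the two values is at most $2\theta$. With probability at least $1/2$, the distance is at most $4\theta$. We evaluate the machine exactly and recolor if necessary. ∎

The algorithm applies Lemmas 4, 7, and 8 to every $T_0\subseteq T$ with at most $\ell+2$ elements. For fixed $\ell$, there are polynomially many such sets. Adding the errors of Lemmas 5–8 gives the following.

**Proposition 1.** For fixed $\ell$ and under Restriction 2, one can compute a set of pure strategies with $O(K\theta^{-7}\log^3n)$ memory states that matches the value of every pure $K$-memory strategy, observant or not, up to distance $(4\ell+30)\theta$. The expected running time is polynomial in the input size, $K$, and $1/\theta$.

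### 5.4 Extension to General Reward Objectives

We remove Restriction 2 in three steps. Objectives with $\delta_j=0$ can be ignored.

**Goal sets.** Extend each state by the set of goal sets visited so far. Switch off reward $j$ once $G_j$ has been visited. All objectives become total rewards, with expected one-step rewards $r_j(s,\alpha)$, on at most $2^\ell n$ states. A $K$-memory strategy for $\mathcal M$ is also one for this product. Conversely, a machine for the product runs on $\mathcal M$ with $2^\ell$ times as many memory states.

**Ranges.** Let $u_j(s)$ be the minimal expected total reward $j$ from $s$. Define
$$r'_j(s,\alpha)=\frac1{\delta_j}\Big(r_j(s,\alpha)+\sum_{s'}\mathbf P(s,\alpha,s')u_j(s')-u_j(s)\Big).$$
These rewards are non-negative by the Bellman inequality. Under any strategy, the expectation of $u_j$ after $k$ steps is at most the expected reward collected after step $k$. By Restriction 1, this tends to 0. The sum therefore telescopes, and the expected total $r'_j$-reward is
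$$\frac{\mathrm{val}_j(\sigma)-u_j(s_I)}{\delta_j}\in[0,1].$$

**Scaling.** We apply Doob's $h$-transform. Let $h(s)$ be the maximal expected total of $\|r'\|$ from $s$. It is finite, and $1\le h(s_I)\le\ell$. For $h(s)>0$, put
$$\hat{\mathbf P}(s,\alpha,s')=\mathbf P(s,\alpha,s')\frac{h(s')}{h(s)},\qquad\mathbf r(s,\alpha)=\frac{r'(s,\alpha)}{h(s)}.$$
For $h(s)=0$, set both to 0, since no reward is reachable from such a state. The Bellman inequality for $h$ is exactly Restriction 2. The factors $h(s')/h(s)$ telescope along each path, so every strategy satisfies
$$v(\sigma)_j=\frac{\mathrm{val}_j(\sigma)-u_j(s_I)}{\delta_j\,h(s_I)}.$$

The functions $u_j$ and $h$ are computable by linear programming. A distance of at most $\varepsilon/\ell$ in $v$ gives an error of at most $\varepsilon\delta_j$ in each $\mathrm{val}_j$. We apply Proposition 1 with $1/\theta=\lceil\ell(4\ell+30)/\varepsilon\rceil$ and obtain the main result.

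**Theorem 5.** Fix the number $\ell$ of objectives. For every MDP and query with finite rewards, a $(K,\varepsilon)$-cover of overhead $O(\varepsilon^{-7}\log^3n)$ can be computed in expected time polynomial in the input size, $K$, and $1/\varepsilon$. The hidden constant depends only on $\ell$. The cover also matches all observant pure $K$-memory strategies, although its own members are not observant.

The memory bound need not be known in advance. Trying $K=1,2,4,\dots$ and evaluating the covers yields:

**Corollary 2.** Under the assumptions of Theorem 5, let $\vec p$ be a rational point that a pure finite-memory strategy achieves. Let $K^*$ be the least number of memory states needed for this. One can find a pure strategy with $O(K^*\varepsilon^{-7}\log^3n)$ memory states that misses each threshold $p_j$ by at most $\varepsilon\delta_j$, in expected time polynomial in the input size, $K^*$, and $1/\varepsilon$.

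## 6 Conclusion

For every memory bound, the Pareto front of pure strategies is NP-hard to approximate. For a fixed number of objectives with finite rewards, $O(\log(1/\varepsilon)+\log\log n)$ extra bits remove this hardness, and the first term cannot be avoided unless NP = ZPP. We do not know whether the second term is necessary. It comes only from Theorem 4, and a congestion of $O(K)$ there would eliminate it. Our results do not cover infinite rewards. The constants are large, and we have not compared the algorithm experimentally with the encodings of [5].

## References

1. An, H.-C., Kleinberg, R., Shmoys, D.B.: Approximation algorithms for the bottleneck asymmetric traveling salesman problem. APPROX (2010)
2. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. 32 (1946)
3. Björklund, A., Husfeldt, T., Khanna, S.: Approximating longest directed paths and cycles. ICALP (2004)
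4. Chatterjee, K., Majumdar, R., Henzinger, T.A.: Markov decision processes with multiple objectives. STACS (2006)
5. Delgrange, F., Katoen, J.-P., Quatmann, T., Randour, M.: Simple strategies in multi-objective MDPs. TACAS (2020). arXiv:1910.11024
6. Dinur, I., Fischer, E., Kindler, G., Raz, R., Safra, S.: PCP characterizations of NP: toward a polynomially-small error-probability. Comput. Complex. 20 (2011)
7. Etessami, K., Kwiatkowska, M., Vardi, M.Y., Yannakakis, M.: Multi-objective model checking of Markov decision processes. Log. Methods Comput. Sci. 4 (2008)
8. Feinberg, E.A.: Constrained discounted Markov decision processes and Hamiltonian cycles. Math. Oper. Res. 25 (2000)
9. Feinberg, E.A., Piunovskiy, A.B.: Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170
10. Frank, A.: On connectivity properties of Eulerian digraphs. Ann. Discrete Math. 41 (1989)
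11. Goemans, M.X., Harvey, N.J.A., Jain, K., Singh, M.: A randomized rounding algorithm for the asymmetric traveling salesman problem. arXiv:0909.0941
12. Håstad, J.: Some optimal inapproximability results. J. ACM 48 (2001)
13. Jackson, B.: Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs. J. Graph Theory 12 (1988)
14. Karger, D.R., Stein, C.: A new approach to the minimum cut problem. J. ACM 43 (1996)
15. Main, J.C.A., Randour, M.: Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296
16. McMahan, J.: Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183
17. Nagarajan, V., Ravi, R.: The directed orienteering problem. Algorithmica 60 (2011)
18. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. FOCS (2000)
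19. Puterman, M.L.: Markov Decision Processes. Wiley (1994)
20. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
21. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica 37 (1969)
22. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput. 3 (2007)
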